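\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The least favourable null distribution for two characterization based symmetry tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetry tests of Bo\v zin, Milo\v sevi\'c, Nikitin and Obradovi\'c, which compare the distributions of $|X-Y|$ and $|X+Y|$, are not distribution free. It is shown that the uniform law is the least favourable symmetric unimodal law: for every sample size it maximizes all moments of the integral statistic and of the underlying U-empirical process. In the extremal case the process reduces to a martingale transform of the simple random walk. For the Kolmogorov-type statistic this gives a tail inequality with the optimal exponent, uniform in the sample size and in the null law, and an explicit large deviation function at every level. The exact Bahadur slope for the composite hypothesis follows, as does a family of fixed alternatives against which the test is Bahadur optimal.
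\end{abstract}

{\small\textbf{keywords:} symmetry tests, degenerate U-statistics, least favourable distribution, unimodality, random threshold graph, large deviations, exact Bahadur slope}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with a common continuous distribution function (d.f.) $F$. We are concerned with tests of the hypothesis
\[
H_0:\ F(x)+F(-x)=1\quad\text{for all }x\in\mathbb R .
\]
The sign test and the signed rank tests are distribution free under $H_0$. So are the characterization based tests of Baringhaus and Henze \cite{BH}, Nikitin and Ahsanullah \cite{NA}, and Milo\v sevi\'c and Obradovi\'c \cite{MO}; see the survey \cite{survey}.

Bo\v zin, Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{BMNO} used a characterization of another kind, due to Wesolowski and to Donati-Martin, Song and Yor:

{\it Two i.i.d.\ random variables $X$ and $Y$ are symmetric about zero if and only if $|X-Y|$ and $|X+Y|$ have the same distribution.}

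Their integral statistic $J_n$ and Kolmogorov-type statistic $K_n$ are functionals of the process
\[
T_n(t)=\sum_{i<j}\xi(X_i,X_j;t),\qquad \xi(x,y;t)=\I\{|x-y|<t\}-\I\{|x+y|<t\}.
\]
These statistics are not distribution free. The limiting laws of $n|J_n|$ and $nK_n$ have logarithmic tails $-x/(6\nu_1(F))$ and $-x/(2\varkappa_0(F))$, where $\nu_1(F)$ and $\varkappa_0(F)$ are maximal eigenvalues that depend on the unknown $F$. Table \ref{tab} lists the values found in \cite{BMNO}. Those for the non-uniform laws are numerical. For the uniform law the constant
\[
\varkappa=\frac{\sqrt2}{3}\Big(\arctan\frac1{\sqrt2}\Big)^{-1}\approx0.766
\]
is obtained there as a local maximum at $t=2/3$, which a plot shows to be global.

\begin{table}[htbp]
\centering
\caption{Maximal eigenvalues reported in \cite{BMNO}}\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline
$F$ & Uniform & Normal & Logistic & Laplace\\\hline
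$\nu_1(F)$ & 0.190 & 0.138 & 0.126 & 0.101\\
$\varkappa_0(F)$ & 0.766 & 0.629 & 0.596 & 0.516\\\hline
\end{tabular}
\end{table}

Our aim is to find out {\it which null law is the worst one}. Without a shape restriction the extremal case is trivial and reduces to the sign test (Example \ref{sign}). We therefore work with the class $\cU$ of continuous symmetric unimodal d.f.'s, which contains every null law considered in \cite{BMNO}.

Let $S_k=\eps_1+\dots+\eps_k$, $S_0=0$, be the simple symmetric random walk. Let $\delta_1,\delta_2,\dots$ be i.i.d.\ Bernoulli variables with mean $2/3$, independent of the walk, and put
\[
M_n=\sum_{k=1}^n\delta_k\eps_kS_{k-1}.
\]
Our main result is that
\[
0\le \E_FT_n(t)^k\le \E M_n^k\qquad\text{for all }F\in\cU\text{ and all }t,\ n,\ k,
\]
with equality on the right for the uniform law on $[-1,1]$ and $t=2/3$. From it we deduce that, with an absolute constant $C$,
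\[
\sup_n\ \sup_{F\in\cU}P_F\{nK_n\ge x\}\le Cx^{13/2}e^{-x/(2\varkappa)},\qquad x\ge1,
\]
and we evaluate $\lim n^{-1}\log\sup_{F\in\cU}P_F\{K_n\ge a\}$ in quadratures for every $a\in(0,1)$. The uniform law is extremal for $J_n$ too, and the Laplace law is the opposite extreme among log-concave laws.

General exponential inequalities for degenerate U-statistics and U-processes are known \cite{AG,GLZ,Major}, but they do not give the sharp constant in the exponent. General large deviation principles for U-statistics leave the rate as a variational problem \cite{EL}. The solutions used in efficiency calculations are expansions for small $a$; see \cite{NP} for a single U-statistic and \cite{Nik10} for suprema of non-degenerate families. The family $T_n(t)$ is degenerate, and only approximate slopes, for a specified $F$, were computed in \cite{BMNO}.

Several of our tools have precedents. Comparing laws through a concave or subadditive transformation goes back to van Zwet \cite{vZ} and, for the event $\{X>Y+Z\}$, to Hollander and Proschan \cite{HP}. Moving edges to a vertex with a larger neighbourhood is a familiar device in extremal graph theory; see Blekherman and Patel \cite{BP}. The representation by $M_n$ is a variant of the coin-tossing description of random threshold graphs given by Diaconis, Holmes and Janson \cite{DHJ}.

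Section 2 contains the comparison theorems and the tail inequality. Section 3 treats large deviations and exact slopes. Three longer proofs are collected in the Appendix.

\section{Test statistics}

The statistics of \cite{BMNO} are
\[
J_n=\frac1{n(n-1)(n-2)}\sum_{i,j,k\ \mathrm{distinct}}\xi(X_i,X_j;|X_k|),\qquad
K_n=\binom n2^{-1}\sup_{t>0}|T_n(t)|.
\]
Put $Y_i=|X_i|$ and $\eps_i=\operatorname{sgn}X_i$, and let $F^*$ be the d.f.\ of $Y_1$. Under $H_0$ the $\eps_i$ are independent symmetric signs, independent of the $Y_i$. A continuous symmetric $F$ belongs to $\cU$ when $F^*$ is concave on $[0,\infty)$. We write $U$ for the uniform d.f.\ on $[-1,1]$ and $L$ for the standard Laplace d.f.

Considering equal and opposite signs separately, we get
\begin{equation}\label{triangle}
\xi(x,y;t)=\operatorname{sgn}(xy)\,w(|x|,|y|,t),\qquad w(u,v,t)=\I\{|u-v|<t\le u+v\}.
\end{equation}
Apart from boundary cases, $w$ indicates that $u,v,t$ are the sides of a triangle.

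Let $\mathcal Q_F(t)$ and $\mathcal J_F$ be the integral operators on $L^2(F)$ with kernels $\xi(x,y;t)$ and $\frac13\E\xi(x,y;Y_1)$. Their largest eigenvalues are $\nu_1(t;F)$ and $\nu_1(F)$, and $\varkappa_0(F)=\sup_t\nu_1(t;F)$. Both operators annihilate even functions. On odd functions they act as the operators on $L^2(F^*)$ with the non-negative kernels $w(u,v,t)$ and $\frac13\E w(u,v,Y_1)$. Hence for either operator $\mathcal A$ the largest eigenvalue equals
\begin{equation}\label{trace}
\|\mathcal A\|=\lim_{k\to\infty}(\operatorname{tr}\mathcal A^{2k})^{1/(2k)} .
\end{equation}

For continuous symmetric d.f.'s we write $F_1\preceq F_2$ if there is a continuous, non-decreasing, subadditive function $\psi$ on $[0,\infty)$, with $\psi(0)=0$, such that $\psi(Y)$ has d.f.\ $F_1^*$ when $Y$ has d.f.\ $F_2^*$. The special case of concave $\psi$ is the kurtosis ordering of van Zwet.

\begin{lemma}\label{order}
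(i) Let $F_1\preceq F_2$, let the $Y_i$ be i.i.d.\ with d.f.\ $F_2^*$, and let $t\ge0$. Then almost surely
\[
w(Y_1,Y_2,t)\le w(\psi(Y_1),\psi(Y_2),\psi(t)),
\]
and the same is true with $Y_3$ in place of $t$.

(ii) If $F\in\cU$, then $U\preceq F$ with $\psi=F^*$. If $F$ has a symmetric log-concave density, then also $F\preceq L$.
\end{lemma}
\textbf{Proof.} If $u\le v+t$, then $\psi(u)\le\psi(v)+\psi(t)$. Thus $\psi$ preserves each of the three triangle inequalities. Boundary cases have probability zero because $F_1^*$ is continuous. This proves (i).

A concave function vanishing at zero is subadditive, which gives the first claim of (ii). In the log-concave case $-\log(1-F^*)$ is convex and increasing on the support of $F^*$, and we take its inverse for $\psi$. \hfill$\Box$

\subsection{Statistic $J_n$}

\begin{theorem}\label{Jcomp}
If $F_1\preceq F_2$, then $0\le\E_{F_2}J_n^k\le\E_{F_1}J_n^k$ for all integers $n\ge3$ and $k\ge1$, and $\nu_1(F_2)\le\nu_1(F_1)$. In particular, the uniform law maximizes all these quantities over $\cU$.
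\end{theorem}
\textbf{Proof.} Expand $J_n^k$ using \eqref{triangle}. The expectation of a product of signs is $0$ or $1$. So $\E J_n^k$ is a combination of expectations of products of factors $w(Y_i,Y_j,Y_l)$, with non-negative coefficients that do not depend on $F$. By Lemma \ref{order} each such expectation is at least as large under $F_1$ as under $F_2$. The trace of $(3\mathcal J_F)^{2k}$ is an expectation of the same kind, and \eqref{trace} finishes the proof. \hfill$\Box$

For the Laplace law the whole spectrum can be found.

\begin{theorem}
The non-zero eigenvalues of $\mathcal J_L$ are $8/(3j_k^2)$, where $j_1<j_2<\dots$ are the positive zeros of the Bessel function of the first kind of order two. Hence every symmetric log-concave law satisfies the sharp bounds
\[
0.1011\approx\frac8{3j_1^2}\le\nu_1(F)\le\nu_1(U)\approx0.1898 .
\]
\end{theorem}
\textbf{Proof.} The eigenvalue equation is
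\[
3\nu f(u)=\int_0^\infty\big(e^{-|u-v|}-e^{-u-v}\big)f(v)e^{-v}dv .
\]
The bracket is twice the Green function of $1-d^2/du^2$ on $(0,\infty)$ with the Dirichlet condition. So a non-zero eigenvalue is positive, and the equation says that $f$ is a bounded solution of $3\nu(f-f'')=2e^{-u}f$ with $f(0)=0$.

In the variable $y=\sqrt{8/(3\nu)}\,e^{-u/2}$ this becomes $y^2f_{yy}+yf_y+(y^2-4)f=0$. Boundedness as $y\to0$ selects the Bessel function of the first kind, and the condition at $u=0$ gives $\sqrt{8/(3\nu)}=j_k$. The bounds follow from Lemma \ref{order} and Theorem \ref{Jcomp}; the value of $\nu_1(U)$ is from \cite{BMNO}. \hfill$\Box$

\subsection{Statistic $K_n$}

Here we must optimize over $t$ as well as over $F$. For a finite simple graph $\Gamma$ put
\[
\tau_\Gamma(t;F)=\E_F\prod_{\{i,j\}\in\Gamma}w(Y_i,Y_j,t),
\]
the product being over the edges. The next lemma shows that the best $t$ is the same for all graphs. We postpone its proof to the Appendix.

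\begin{lemma}\label{window}
For every $\Gamma$, the function $\tau_\Gamma(t;U)$ is non-decreasing on $[0,2/3]$ and non-increasing on $[2/3,\infty)$.
\end{lemma}

At this value of $t$ the kernel has a simple structure. Put
\[
D(z)=\cos\frac{\sqrt2z}3-\sqrt2\sin\frac{\sqrt2z}3=\sqrt3\,\sin\Big(\frac{\sqrt2}3\Big(\frac1\varkappa-z\Big)\Big).
\]

\begin{lemma}\label{structure}
(i) If $F=U$, then $T_n(2/3)$ has the same distribution as $M_n$.

(ii) Let $\phi$ be continuous and $\gamma\in\mathbb R$. A continuous function $h$ on $[0,1]$ satisfies
\[
h(u)=\gamma\int_0^1w(u,v,\tfrac23)\phi(h(v))\,dv
\]
if and only if $h(s)=p(s)$ and $h(\frac23\pm s)=q(s)$ for $s\in[0,\frac13]$, where
\begin{equation}\label{system}
p'=2\gamma\phi(q),\qquad q'=-\gamma\phi(p),\qquad p(0)=0,\qquad p(\tfrac13)=q(\tfrac13).
\end{equation}

(iii) The non-zero eigenvalues of $\mathcal Q_U(2/3)$ are simple and are the reciprocals of the zeros of $D$. The largest one is $\varkappa$.
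\end{lemma}
\textbf{Proof.} Up to a null set, $w(u,v,\frac23)$ on $[0,1]^2$ equals $1$ if $u,v>\frac13$, equals $0$ if $u,v<\frac13$, and equals $\I\{u>|v-\frac23|\}$ if $u<\frac13<v$.

(i) Put $\delta_i=\I\{Y_i>\frac13\}$. Let $\ell_i=Y_i$ if $\delta_i=0$, and $\ell_i=|Y_i-\frac23|$ if $\delta_i=1$. Then $\ell_i$ is uniform on $(0,\frac13)$ and independent of $(\delta_i,\eps_i)$. By the description above, $w(Y_i,Y_j,\frac23)=\delta_j$ almost surely on $\{\ell_j<\ell_i\}$. Renumbering the observations by decreasing $\ell_i$ does not change the joint law of the pairs $(\delta_i,\eps_i)$, and it turns $T_n(2/3)$ into $\sum_{i<j}\eps_i\eps_j\delta_j=M_n$.

(ii) The integral takes equal values at $u=\frac23\pm s$, and the equation becomes
\[
p(s)=2\gamma\int_0^s\phi(q),\qquad q(s)=\gamma\int_s^{1/3}\phi(p)+2\gamma\int_0^{1/3}\phi(q).
\]
This is equivalent to \eqref{system}.

(iii) An eigenfunction with eigenvalue $1/z$ is continuous. Apply (ii) with $\phi(x)=x$ and $\gamma=z$. Up to a factor, $p=\sqrt2\sin(\sqrt2zs)$ and $q=\cos(\sqrt2zs)$. The last condition in \eqref{system} is $D(z)=0$, the equation found in \cite{BMNO}. \hfill$\Box$

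\begin{theorem}\label{main}
For all $F\in\cU$, $t>0$ and all integers $n\ge2$, $k\ge1$,
\begin{equation}\label{moments}
0\le\E_FT_n(t)^k\le\E M_n^k .
\end{equation}
For even $k$, equality on the right holds if and only if $F$ is uniform on some interval $[-\vartheta,\vartheta]$ and $t=2\vartheta/3$. Moreover, $F_1\preceq F_2$ implies $\varkappa_0(F_2)\le\varkappa_0(F_1)$, and $\max_{F\in\cU}\varkappa_0(F)=\varkappa$.
\end{theorem}
\textbf{Proof.} Lemmas \ref{order} and \ref{window} give
\begin{equation}\label{chain}
\tau_\Gamma(t;F)\le\tau_\Gamma(F^*(t);U)\le\tau_\Gamma(2/3;U).
\end{equation}
As in Theorem \ref{Jcomp}, $\E_FT_n(t)^k$ is a combination of the numbers $\tau_\Gamma(t;F)$ with non-negative coefficients depending only on $n$ and $k$. So \eqref{moments} follows from Lemma \ref{structure}(i). After rescaling, that lemma also gives equality in the stated case.

Conversely, let $k$ be even. The graph with one edge then has a positive coefficient, so equality forces $\E_Fw(Y_1,Y_2,t)=2/3$. With $s=F^*(t)$, subadditivity gives
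\[
F^*(y+t)\le\min\{F^*(y)+s,1\},\qquad F^*(|y-t|)\ge|F^*(y)-s| .
\]
Subtracting and integrating with respect to $dF^*(y)$, we get $\frac23\le2s-\frac32s^2$. Hence $s=\frac23$, and by continuity both inequalities are equalities on the support of $F^*$. At the point $y$ where $F^*(y)=\frac13$ we obtain $F^*(y+t)=F^*(y)+F^*(t)=1$. By concavity $F^*$ is linear on $[0,y+t]$, as required.

Finally, $\operatorname{tr}\mathcal Q_F(t)^{2k}=\tau_\Gamma(t;F)$ when $\Gamma$ is the cycle of length $2k\ge4$. The claims about $\varkappa_0$ follow from \eqref{trace}, Lemma \ref{order}, \eqref{chain} and Lemma \ref{structure}(iii). \hfill$\Box$

\medskip
The four laws of Table \ref{tab} are listed in increasing van Zwet order \cite{vZ}. This explains why both rows decrease.

\begin{example}\label{sign}
The shape restriction cannot be dropped. If $1<|X_1|<2$ almost surely, then $w(Y_i,Y_j,2)=w(Y_i,Y_j,Y_k)=1$. Thus $T_n(2)=\binom n2J_n=(S_n^2-n)/2$ is a function of the sign statistic. All moments are then as large as they can be under $H_0$, and $\varkappa_0(F)=1$.
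\end{example}

Next we show that the worst sample size is the infinite one.

\begin{theorem}\label{mgf}
For all $F\in\cU$, $t>0$ and $n\ge2$,
\begin{align}
\E_Fe^{\pm zT_n(t)/n}&\le\E e^{zM_n/n}, && z\ge0,\label{mgf1}\\
\E e^{zM_n/n}&\le e^{-z/3}D(z)^{-1/2}, && 0\le z<1/\varkappa.\label{mgf2}
\end{align}
As $n\to\infty$, the left side of \eqref{mgf2} tends to the right side.
\end{theorem}
\textbf{Proof.} Inequality \eqref{mgf1} follows from \eqref{moments} by expanding the exponential.

Put $\theta=z/n$ and $v(\alpha)=\frac13\alpha^2+\frac23(\alpha+\theta)^2$ for $\alpha\ge0$. The symmetric variable $V=\eps_1(\alpha+\theta\delta_1)$ has $\E V^2=v(\alpha)$ and $V^2\le\frac32v(\alpha)$. Therefore
\[
\E V^{2k}\le(3/2)^{k-1}v(\alpha)^k\le(2k-1)!!\,v(\alpha)^k ,
\]
so that $\E e^{sV}\le e^{v(\alpha)s^2/2}$ for all real $s$. Consequently
\[
\E\exp\Big\{\theta\delta_1\eps_1s+\frac\alpha2(s+\eps_1)^2\Big\}\le\exp\Big\{\frac\alpha2+\frac{\alpha+v(\alpha)}2s^2\Big\}.
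\]
Let $\alpha_0=0$ and $\alpha_{m+1}=\alpha_m+v(\alpha_m)$. Integrating out the steps of the walk one at a time, starting with the last, we get for $0\le m\le n$
\[
\E e^{\theta M_n}\le\exp\Big\{\frac12\sum_{j<m}\alpha_j\Big\}\,\E\exp\Big\{\theta M_{n-m}+\frac{\alpha_m}2S_{n-m}^2\Big\}.
\]

Since $D''=-\frac29D$, $D(0)=1$ and $D'(0)=-\frac23$, the function
\[
\alpha(s)=-\theta\frac{D'(\theta s)}{D(\theta s)}-\frac23\theta,\qquad 0\le s\le n,
\]
solves $\alpha'=v(\alpha)$, $\alpha(0)=0$. Both $\alpha$ and $v$ are non-decreasing, so $\alpha(j+1)\ge\alpha(j)+v(\alpha(j))$, and $\alpha_j\le\alpha(j)$ by induction. Taking $m=n$ gives
\[
2\log\E e^{\theta M_n}\le\int_0^n\alpha(s)\,ds=-\log D(z)-\frac23z,
\]
which is \eqref{mgf2}.

By the limit theorem for degenerate U-statistics \cite{KB}, $M_n/n$ converges in distribution to $\frac12\sum\nu_i(W_i^2-1)$. Here the $W_i$ are i.i.d.\ standard normal and the $\nu_i$ are the eigenvalues in Lemma \ref{structure}(iii). Hadamard's factorization theorem gives $\prod(1-z\nu_i)e^{z\nu_i}=e^{2z/3}D(z)$. So the right side of \eqref{mgf2} is the moment generating function of the limit, and Fatou's lemma proves the last claim. \hfill$\Box$

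\medskip
The function $D$ is concave on $[0,1/\varkappa]$, so $D(z)\ge1-\varkappa z$ there. Markov's inequality with $z=1/\varkappa-1/x$ now gives, for all $F\in\cU$, $t$ and $n$,
\begin{equation}\label{fixed}
P_F\{|T_n(t)|\ge nx/2\}\le2(ex/\varkappa)^{1/2}e^{-x/(2\varkappa)},\qquad x\ge\varkappa .
\end{equation}
The following lemma helps to pass to the supremum over $t$.

\begin{lemma}\label{union}
For $n\ge4$ and every $y$,
\[
P_F\Big\{\sup_t|T_n(t)|\ge y\Big\}\le n^2\sup_tP_F\{|T_{n-2}(t)|\ge y-2n\}.
\]
\end{lemma}
\textbf{Proof.} The step function $T_n$ is left-continuous, jumps only at the $n(n-1)$ points $|X_i\pm X_j|$, and vanishes beyond the last of them. So the supremum is attained at one of these points. For $t=|X_i\pm X_j|$, remove the $2n-3$ terms of $T_n(t)$ that involve the index $i$ or $j$. What remains is $T_{n-2}(t)$ computed from observations independent of $t$. A union bound completes the proof. \hfill$\Box$

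\begin{theorem}\label{dkw}
There is an absolute constant $C$ such that
\[
P_F\{nK_n\ge x\}\le Cx^{13/2}e^{-x/(2\varkappa)}
\]
for all $F\in\cU$, $n\ge2$ and $x\ge1$. The constant $\varkappa$ cannot be replaced by a smaller one, whatever the polynomial factor.
\end{theorem}
This theorem is proved in the Appendix.

\section{Exact Bahadur efficiency}

We now take the whole class $\cU$ as the null hypothesis. The attained level of the test is
\[
L_n=\sup_{F\in\cU}P_F\{K_n\ge a\}\Big|_{a=K_n}.
\]
The exact slope $c_K(G)$ at an alternative $G$ is the almost sure limit of $-2n^{-1}\log L_n$ under $G$. We use two standard facts \cite{Bahadur,Nik95}. First, suppose that $K_n\to b$ almost surely, and that $n^{-1}\log\sup_FP_F\{K_n\ge a\}\to-\rho(a)$ for $a$ near $b$, with $\rho$ continuous. Then $c_K(G)=2\rho(b)$. Second, the exact slope of any test is at most $2\inf_{F\in\cU}\KL(G|F)$, where $\KL$ is the Kullback--Leibler information. A test attaining this bound is called Bahadur optimal at $G$.

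\subsection{Large deviations}

For $c>0$ define
\begin{equation}\label{B}
B(c)=3\cosh c\int_0^c\frac{dp}{\sqrt{(3\cosh c-\cosh p)^2-4}},\qquad
A(c)=2\int_0^cB(s)\tanh s\,ds,
\end{equation}
and put $a(c)=A(c)/B(c)^2$. Write $Q(G)=\iint\xi(x,y;\frac23)\,dG(x)dG(y)$.

\begin{lemma}\label{free}
(i) The function $B$ increases from $1/\varkappa$ to $\infty$, and $B'>0$.

(ii) For each $c>0$, system \eqref{system} with $\phi=\sinh$ and $\gamma=B(c)/\cosh c$ has a non-negative solution with $p(\frac13)=c$. Let $h_c$ be the odd extension of the corresponding $h$. Then $e^{h_c}/(2\cosh c)$ is the density of a law $G^{(c)}$ on $[-1,1]$, and
\[
Q(G^{(c)})=a(c),\qquad \KL(G^{(c)}|U)=\frac{A(c)}{B(c)}-\log\cosh c .
\]

(iii) The limit $\Lambda(\beta)=\lim n^{-1}\log\E e^{\beta M_n/n}$ exists for $\beta\ge0$. It is zero for $\beta\le1/\varkappa$, and
\[
\Lambda(B(c))=\log\cosh c-\frac{A(c)}{2B(c)},\qquad \Lambda'(B(c))=\frac{a(c)}2 .
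\]
\end{lemma}
The proof can be found in the Appendix.

\begin{theorem}\label{ld}
The function $a(c)$ maps $(0,\infty)$ increasingly onto $(0,1)$. Define $\rho$ on $(0,1)$ by
\[
\rho(a(c))=\frac{A(c)}{B(c)}-\log\cosh c .
\]
Then for every $a\in(0,1)$
\[
\lim_{n\to\infty}\frac1n\log\sup_{F\in\cU}P_F\{K_n\ge a\}=\lim_{n\to\infty}\frac1n\log P_U\{K_n\ge a\}=-\rho(a).
\]
\end{theorem}
\textbf{Proof.} The function $\Lambda$ is convex, so $a(c)=2\Lambda'(B(c))$ is non-decreasing. Clearly $a(0+)=0$. The largest value of $M_n$ is $\binom n2$, and it has probability $3^{1-n}$. Hence $\beta/2-\log3\le\Lambda(\beta)\le\beta/2$, which gives $a(\infty)=1$. Being real analytic and non-constant, $a(c)$ is strictly increasing. Thus $\rho$ is well defined and continuous.

Let $a=a(c)$ and $\beta=B(c)$. By Lemma \ref{union} and \eqref{mgf1}, for every $F\in\cU$,
\[
P_F\{K_n\ge a\}\le2n^2\exp\Big\{-\frac\beta{n-2}\Big(a\binom n2-2n\Big)\Big\}\,\E e^{\beta M_{n-2}/(n-2)} .
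\]
The right side does not depend on $F$. Its exponential rate is $-\beta a/2+\Lambda(\beta)=-\rho(a)$.

For the lower bound take $c'>c$ and $\eta>0$. Consider the event that $T_n(2/3)\ge a\binom n2$ and that the log-likelihood ratio of $G^{(c')}$ to $U$ is at most $n(\rho(a(c'))+\eta)$. By Lemma \ref{free}(ii) and the laws of large numbers, its probability under $G^{(c')}$ tends to one. Therefore
\[
P_U\{K_n\ge a\}\ge(1-o(1))\,e^{-n(\rho(a(c'))+\eta)} .
\]
It remains to let $\eta\downarrow0$ and $c'\downarrow c$. \hfill$\Box$

\medskip
From the definitions, $\rho'(a(c))=B(c)/2$. Formula \eqref{Bsigma} in the Appendix gives $B(c)=\frac1\varkappa+\frac{7+3\varkappa}{32\varkappa}c^2+O(c^4)$ and $a(c)=\varkappa c^2+O(c^4)$. Hence
\begin{equation}\label{local}
\rho(a)=\frac a{2\varkappa}+\frac{7+3\varkappa}{128\varkappa^2}\,a^2+O(a^3),\qquad a\to0 .
\end{equation}

\subsection{Exact slopes}

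For a continuous d.f.\ $G$ let
\[
b(G)=\sup_{t>0}\big|P_G\{|X_1-X_2|<t\}-P_G\{|X_1+X_2|<t\}\big| .
\]

\begin{theorem}
For every continuous asymmetric $G$ with $b(G)<1$, the exact slope is $c_K(G)=2\rho(b(G))$. The test is Bahadur optimal at each of the alternatives $G^{(c)}$, $c>0$.
\end{theorem}
\textbf{Proof.} The U-empirical d.f.'s of $|X_i-X_j|$ and $|X_i+X_j|$ converge uniformly almost surely \cite{HJS}, so $K_n\to b(G)$. The characterization gives $b(G)>0$, and Theorem \ref{ld} gives the slope.

The density of $G^{(c)}$ is bounded away from zero on $[-1,1]$, so $b(G^{(c)})<1$. Also $b(G^{(c)})\ge Q(G^{(c)})=a(c)$. Therefore
\[
2\rho(a(c))\le c_K(G^{(c)})\le2\inf_{F\in\cU}\KL(G^{(c)}|F)\le2\KL(G^{(c)}|U)=2\rho(a(c)),
\]
and equality holds throughout. \hfill$\Box$

\begin{example}
Take the density $\frac12+\frac{\pi\theta}2\sin\frac{\pi x}2$ on $[-1,1]$, where $0<\theta\le1/\pi$. This is the alternative $G_3$ of \cite{BMNO}. The even part of the density does not contribute to $b$, so the expression computed there is exact:
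\[
b=\theta^2\max_{0\le t\le2}\pi(2-t)\sin\frac{\pi t}2\approx3.639\,\theta^2 .
\]
The exact slope is $2\rho(b)$ for every $\theta$. By \eqref{local} its expansion begins with $4.752\,\theta^2+3.28\,\theta^4$ (coefficients rounded). The first term is the approximate slope obtained in \cite{BMNO} for a null law known to be uniform.
\end{example}

In \cite{BMNO} the test is calibrated by random sign changes. Theorem \ref{ld} gives a guarantee for that version too. Suppose that under $G$ the d.f.\ of $|X_1|$ is concave, and $0<a<b(G)<1$. The conditional probability, given the data, that the sign-changed sample has $K_n\ge a$ has mean $P_F\{K_n\ge a\}$ for some $F\in\cU$. By Markov's inequality and the Borel--Cantelli lemma, it is eventually at most $n^2$ times its mean. So the randomization $p$-value $\hat L_n$ satisfies $\liminf(-2n^{-1}\log\hat L_n)\ge2\rho(b(G))$ almost surely.

\section{Conclusion}

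We showed that the uniform law is extremal for the tests of \cite{BMNO} among all symmetric unimodal laws. The point $t=2/3$, found there for a single eigenvalue, is optimal for every moment, every sample size and every large deviation level. This made it possible to compute the exact slope of the Kolmogorov-type test under a composite nonparametric hypothesis.

Our comparisons concern moments and exponential rates. We have not shown that the critical value for the uniform law is conservative over $\cU$ at a fixed significance level. Nor have we tried to optimize the polynomial factor in Theorem \ref{dkw}.

\section*{Appendix}

\textbf{Proof of Lemma \ref{window}.}
Write $\tau(t)=\tau_\Gamma(t;U)$ and $w_t(u,v)=w(u,v,t)$. The $Y_i$ are uniform on $[0,1]$. For $t\ge1$ we have $w_t=\I\{u+v\ge t\}$ almost everywhere, so $\tau$ is non-increasing there.

For $t\le1$ the neighbourhood $\{u\in[0,1]:w_t(u,v)=1\}$ of a point $v$ is, up to endpoints,
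\[
N_t(v)=\big(|v-t|,\ \min\{v+t,1\}\big).
\]
Hence, for $s,t,v,v'\in[0,1]$,
\begin{equation}\label{lip}
\int_0^1|w_s(u,v')-w_t(u,v)|\,du\le2|s-t|+2|v'-v| .
\end{equation}
In particular $\tau$ is continuous on $[0,1]$.

Fix $t\in(0,1)$. For an edge $e=\{i,j\}$, let $\pi_e(u,v)$ be the expectation of the product of $w_t$ over all other edges, with $Y_i=u$ and $Y_j=v$ held fixed. Every other edge has an endpoint that is integrated out. So $\pi_e$ is continuous by \eqref{lip}. It depends on $u$ and $v$ only through $N_t(u)$ and $N_t(v)$, and it does not decrease when these sets are enlarged. The same holds for $\sigma_e(u,v)=\pi_e(u,v)+\pi_e(v,u)$.

In $\tau(s)$ write each factor as $w_t+(w_s-w_t)$ and expand. Of two distinct edges, each has an endpoint outside the other. So by \eqref{lip} the terms with two or more factors $w_s-w_t$ are $O((s-t)^2)$, and
\[
\tau(s)-\tau(t)=\sum_e\iint(w_s-w_t)\,\pi_e\,du\,dv+O((s-t)^2).
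\]
Since $w_s=\I\{|u-v|<s\}-\I\{u+v<s\}$, it follows that
\begin{equation}\label{derivative}
\tau'(t)=\sum_e\Big(\int_0^{1-t}\sigma_e(u,t+u)\,du-\int_0^{t/2}\sigma_e(u,t-u)\,du\Big).
\end{equation}

For $0\le u\le\min\{t/2,1-t\}$ we have
\[
N_t(t-u)=(u,\min\{2t-u,1\})\subset(u,\min\{2t+u,1\})=N_t(t+u).
\]
Thus $\sigma_e(u,t-u)\le\sigma_e(u,t+u)$, with equality when $2t-u\ge1$.

If $t\le2/3$, then $t/2\le1-t$. The first integral in \eqref{derivative} has the larger range and the larger integrand, so $\tau'(t)\ge0$. If $t\ge2/3$, then $1-t\le t/2$, and $2t-u\ge3t-1\ge1$ for $u\le1-t$. The integrands agree on $[0,1-t]$ and the second integral has the larger range, so $\tau'(t)\le0$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{dkw}.}
Put $\bar T=\sup_t|T_n(t)|$. Since $nK_n\le2\bar T/n+1$, it is enough to bound $P_F\{\bar T\ge nx/2\}$. We may assume $x\ge5$. We may also assume $n\ge x$, as otherwise the event is empty. If $n\le10^4x^3$, the bound follows from Lemma \ref{union} and from \eqref{fixed} with $n-2$ and $x-4$ in place of $n$ and $x$.

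Let $n>10^4x^3$, and put $m=\lceil10^4x^2\rceil$ and $k=\lceil x/2\rceil$. The variables $|X_1\pm X_2|$ have the same continuous d.f. Choose $0=t_0<\dots<t_m=\infty$ so that each $[t_{l-1},t_l)$ has probability $1/m$ under it. Fix $l$. Let $N$ be the number of points $|X_i\pm X_j|$, $i<j$, in this interval, and let
\[
O_l=\sup_{t_{l-1}\le t<t_l}|T_n(t)-T_n(t_{l-1})| .
\]

Condition on $Y_1,\dots,Y_n$, which determine $N$. The increments of $T_n$ in the interval are then partial sums of a fixed sequence of $N$ terms $\pm\eps_i\eps_j$. Each pair occurs at most twice, and if twice, with opposite signs. Bonami's inequality \cite{Bonami} states that
\[
\Big\|\sum_{i<j}c_{ij}\eps_i\eps_j\Big\|_{2k}\le(2k-1)\Big(\sum_{i<j}c_{ij}^2\Big)^{1/2}.
\]
So the sum of any $r$ of our terms has conditional $L^{2k}$ norm at most $2k\sqrt r$. Every partial sum is a sum of dyadic blocks, at most one of each length $2^j$, and there are at most $N/2^j$ dyadic blocks of that length. As $2k\ge4$, the conditional norm of $O_l$ is at most
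\[
\sum_{j:\,2^j\le N}(N/2^j)^{1/(2k)}\,2k\,2^{j/2}\le\frac{2k\sqrt N}{1-2^{-1/4}}\le14k\sqrt N .
\]
Removing the conditioning, $\|O_l\|_{2k}\le14k\|N\|_k^{1/2}$.

Next, $N/\binom n2$ is the sum of two U-statistics with indicator kernels of mean $1/m$. By Hoeffding's representation \cite[Section 5]{Hoeffding}, each is an average of variables distributed as $Z/r$, where $r=\lfloor n/2\rfloor$ and $Z$ is binomial with parameters $r$ and $1/m$. From $\E Z^{j+1}\le\E Z\cdot\E(Z+1)^j$ we get $\|Z\|_k\le r/m+k$ by induction. Since $k\le x$ and $r\ge n/3$,
\[
\|N\|_k\le n^2\Big(\frac1m+\frac{3x}n\Big)\le\frac{4n^2}{10^4x^2},\qquad \|O_l\|_{2k}\le0.28\,n .
\]
Hence $P_F\{O_l\ge n\}\le0.28^{2k}\le e^{-x}$, and
\[
P_F\{\bar T\ge nx/2\}\le m\Big(\sup_tP_F\{|T_n(t)|\ge n(x-2)/2\}+e^{-x}\Big).
\]
By \eqref{fixed} and $2\varkappa>1$, this is $O(x^{5/2}e^{-x/(2\varkappa)})$.

If the inequality held with a smaller constant in place of $\varkappa$, then $\E e^{zM_n/n}$ would be bounded uniformly in $n$ and in $z\in[0,1/\varkappa)$. This contradicts the last claim of Theorem \ref{mgf}, because $D(1/\varkappa)=0$. \hfill$\Box$

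\bigskip
\noindent\textbf{Proof of Lemma \ref{free}.}
(i) Put $\sigma=\sinh^2(c/2)$ and substitute $\sinh(p/2)=u\sinh(c/2)$ in \eqref{B}. We get
\begin{equation}\label{Bsigma}
B(c)=\frac3{\sqrt2}\int_0^1\Big(\frac{1+2\sigma}{1+u^2\sigma}\cdot\frac{1+2\sigma}{1+\frac12(3-u^2)\sigma}\Big)^{1/2}\frac{du}{\sqrt{3-u^2}} .
\end{equation}
Both fractions in the bracket have a positive derivative in $\sigma$, so $B'>0$. At $\sigma=0$ the value is $\frac3{\sqrt2}\arcsin\frac1{\sqrt3}=1/\varkappa$. As $\sigma\to\infty$ it increases to $6\int_0^1du/(u(3-u^2))=\infty$.

\medskip
(ii) Consider a non-negative solution of \eqref{system} with $\phi=\sinh$ and some $\gamma>0$, and put $c=p(\frac13)=q(\frac13)$. The system has the first integral
\begin{equation}\label{energy}
\cosh p+2\cosh q=3\cosh c .
\end{equation}
Integrating over $[0,\frac13]$ gives
\begin{equation}\label{Z}
\int_0^1\cosh h=\cosh c .
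\end{equation}
If $c=0$, then $h=0$. If $c>0$, then $q\ge c$, and $p$ increases from $0$ to $c$ with
\[
p'=\gamma\sqrt{(3\cosh c-\cosh p)^2-4}.
\]
This takes time $\frac13$ exactly when
\begin{equation}\label{gamma}
\gamma\cosh c=B(c).
\end{equation}
Conversely, given $c>0$, define $\gamma$ by \eqref{gamma}. Start the system at $p(0)=0$ and at the value $q(0)>0$ prescribed by \eqref{energy}. It reaches $p=q=c$ at time $\frac13$, which gives $h_c$. By \eqref{Z}, $e^{h_c}/(2\cosh c)$ is a probability density.

By \eqref{triangle} and Lemma \ref{structure}(ii), $h_c(x)=B(c)\int\xi(x,y;\frac23)\,dG^{(c)}(y)$. Hence $\int h_c\,dG^{(c)}=B(c)Q(G^{(c)})$. On the other hand,
\[
\int h_c\,dG^{(c)}=\frac1{\cosh c}\int_0^{1/3}(p\sinh p+2q\sinh q)\,ds=\frac1{B(c)}\int_0^{1/3}(qp'-pq')\,ds .
\]
Integration by parts and \eqref{energy} show that the last integral equals
\[
2\int_0^c\operatorname{arcosh}\frac{3\cosh c-\cosh p}2\,dp-c^2 .
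\]
This expression vanishes at $c=0$ and has derivative $2B(c)\tanh c$, so it is $A(c)$. Thus $Q(G^{(c)})=A/B^2$, and $\KL(G^{(c)}|U)=\int h_c\,dG^{(c)}-\log\cosh c=A/B-\log\cosh c$.

\medskip
(iii) Let $\beta>0$, and let $\mathbb P_n$ be the empirical measure of a sample from $U$. Then $T_n(2/3)/n=nQ(\mathbb P_n)/2+O(1)$. Sanov's theorem and Varadhan's lemma \cite[Theorem 6.2.10, Lemmas 4.3.4 and 4.3.6]{DZ} compare $n^{-1}\log\E e^{n\Psi(\mathbb P_n)}$, for a bounded functional $\Psi$, with $\sup_G\{\Psi(G)-\KL(G|U)\}$. The supremum bounds the upper limit from above if $\Psi$ is weakly upper semicontinuous. It bounds the lower limit from below if $\Psi$ is weakly lower semicontinuous.

Replacing $\xi(\cdot,\cdot;\frac23)$ in $Q$ by its upper and lower semicontinuous envelopes gives functionals of these two kinds. They enclose $Q$, and they coincide with it on absolutely continuous laws. Hence
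\[
\Lambda(\beta)=\max_G\Big\{\frac\beta2Q(G)-\KL(G|U)\Big\}.
\]
The maximum is attained by upper semicontinuity, since the laws on $[-1,1]$ form a compact set.

Let $G$ be a maximizer, with density $g$. By \eqref{triangle},
\[
Q(G)=\int_0^1\!\!\int_0^1w(u,v,\tfrac23)\,(g(u)-g(-u))\,(g(v)-g(-v))\,du\,dv .
\]
Interchanging $g(u)$ and $g(-u)$ for those $u>0$ where $g(u)<g(-u)$ preserves $\KL(G|U)$ and does not decrease $Q$. So we may assume $g(u)\ge g(-u)$ for $u>0$. The function $h(x)=\beta\int\xi(x,y;\frac23)\,dG(y)$ is then odd, continuous, and non-negative on $[0,1]$.

Let $\tilde G$ have density $e^h/(2Z)$, where $Z=\int_0^1\cosh h$. For every law $G'$,
\[
\int h\,dG'-\KL(G'|U)=\log Z-\KL(G'|\tilde G).
\]
By this identity and the convexity of $\KL$, replacing $G$ with $(1-s)G+s\tilde G$ increases the objective by at least $s\,\KL(G|\tilde G)+O(s^2)$. Therefore $G=\tilde G$.

Consequently $h$ solves the equation of Lemma \ref{structure}(ii) with $\phi=\sinh$ and $\gamma=\beta/Z$. By \eqref{Z} and \eqref{gamma}, either $h=0$ and the objective is zero, or $\beta=B(c)$ and $G=G^{(c)}$ for some $c>0$. For $\beta\le1/\varkappa$ only the first case is possible. For $\beta=B(c)$ the objective at $G^{(c)}$ is
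\[
V(c)=\log\cosh c-\frac{A(c)}{2B(c)} .
\]
Since $A'=2B\tanh c$, we have $V'(c)=a(c)B'(c)/2>0$, while $V(0+)=0$. So $V(c)>0$, whence $\Lambda(B(c))=V(c)$ and $\Lambda'(B(c))=a(c)/2$. \hfill$\Box$

\end{document}
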